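\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Data}{\mathrm{Data}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Unlearning a Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median of $n$ points from an ordered domain $\X$ can be maintained with differential privacy, under insertions and deletions, with a rank error that is polylogarithmic apart from a dependence on $\log^*|\X|$. We ask how much of this accuracy is left when deleted points must also be unlearned, in the sense of the private retroactive algorithms of Kaplan et al.

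We show that over huge domains the optimal error is $\widetilde\Theta((n/\eps^2)^{1/3})$, both for the median and for the entire CDF. In particular, retroactivity has a polynomial price already for a linear functionality. The lower bound holds when a dataset is inserted once and then only shrinks. It rests on reading a retroactive execution backwards in time, and it remains polynomial for approximate retroactivity. If points may also be inserted into the past, then no nontrivial accuracy is possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

A system that honors deletion requests has two obligations. Its future answers should look as if the deleted records had never arrived \cite{CY15}, and its answers taken together should not expose any record \cite{DMNS06,DNPR10}. Kaplan, Kohen, Mansour, Nissim, and Stemmer \cite{KKMNS26} identified the first obligation with \emph{retroactivity} \cite{DIL07}, and studied algorithms that meet both. For linear queries answered with data independent noise, they showed that retroactivity adds nothing to the error. More recently, Cohen et al.~\cite{CDK26} designed a nonlinear function for which it raises the error from $\polylog(T)$ to $\Omega(T^{1/18})$, where $T$ is the time horizon.

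These two results do not cover the basic task of estimating ranks in an ordered domain $\X$. Ranks are linear queries, but the best private algorithms for them do not use data independent noise. They look at the data to decide which thresholds to measure, and thereby reduce the dependence on the domain from $\log|\X|$ to $\log^*|\X|$ \cite{BNSV15,CLNSS23}. The chosen thresholds then carry traces of points that may later be deleted. Accordingly, the $\log^*$-type results of \cite{KKMNS26} come with concessions: their median is retroactive only approximately and one answer at a time, and their exactly retroactive interior point algorithm is confined to a sliding window.

\subsection{Our contributions}

We ask whether the concession for the median is needed, and what it costs to do without it.

\begin{question}\label{q:main}
How accurately can a private retroactive algorithm maintain a median over a huge domain? Does the answer depend on whether the past is revised by deleting from it or also by inserting into it?
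\end{question}

We answer both parts. The table shows the optimal rank error with at most $n$ surviving points, for a large enough domain and horizon and constant $\eps$. It suppresses logarithms and the dependence on $\log^*|\X|$.

\begin{center}\small
\begin{tabular}{l c l}
Requirement on top of privacy & Error & \\ \hline
none, or marginal approximate retroactivity & $\widetilde O(1)$ & \cite[Remark 5.5]{KKMNS26}\\
retroactivity & $\widetilde\Theta(n^{1/3})$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
retroactivity, with insertions into the past & $n/2$ & Theorem~\ref{thm:insertions}
\end{tabular}
\end{center}

\paragraph{An exactly retroactive median.}
On the positive side, we give an algorithm for arbitrary streams, with no window. Its main component simulates a one shot mechanism on a random sample of the current data. The simulation has exactly the right distribution in every round, and its outputs are correlated across rounds so that $K$ updates can be absorbed at a sampling rate of about $K^{-1/3}$.

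\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]
There is an $(\eps,\delta)$-private and exactly retroactive algorithm that maintains the CDF, and hence the median, with error $(n/\eps^2)^{1/3}\cdot\widetilde O(\log^*|\X|)\cdot\polylog(nT/\delta)$.
\end{theorem}

\paragraph{A matching lower bound.}
An online algorithm cannot depend on its future inputs. A retroactive algorithm cannot depend on its deleted inputs. So if we read a sequence of deletions from the end, then a retroactive algorithm behaves like an online algorithm that receives the deleted points one by one. We conduct a binary search for a surviving point in this reversed time. Every step of the search draws a little information about that point from the answers, and retroactivity prevents the steps from sharing their noise.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Every private retroactive algorithm for the median or the CDF has error $\Omega(\min\{(n/\eps^2)^{1/3},\sqrt{\log|\X|}/\eps\})$, even with one update per round, $T=2n$, and all additions preceding all deletions. For approximate retroactivity and a large domain, the error is $\Omega(n^{1/5})$ for the CDF and $\Omega(n^{1/7})$ for the median.
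\end{theorem}

To the best of our knowledge, this is the first linear functionality shown to separate private retroactive algorithms from private ones. With one update per round, the separation is between $\polylog(T)$ and a tight $\widetilde\Theta(T^{1/3})$.

\paragraph{Insertions into the past.}
The model extends to additions that carry an earlier time stamp \cite[Appendix A]{KKMNS26}. In Appendix~\ref{app:insertions} we show that in this extension a private retroactive median can do no better than ignoring its input.

\subsection{Related work}

The closest work is \cite{CDK26}, which resolved the worst case separation question of \cite{KKMNS26} by extending the lower bound of Dwork, Naor, and Vadhan \cite{DNV12} for stateless mechanisms. In their construction some records encode subset queries, which are repeatedly inserted and removed. Their $\Omega(T^{1/18})$ bound holds for $(1,1/T)$-approximate retroactivity, and under the same requirement we obtain $\Omega(T^{1/5})$. Both constructions use records of $\mathrm{poly}(T)$ bits. Like these works, we exploit the inability of a forgetful mechanism to tell which record is under attack. Our test statistic is a fingerprinting score \cite{BUV14}. Earlier lower bounds for private threshold queries in online settings appear in \cite{BSU17,CLNSS24}. The new ingredient is the reversal of time, which lets deletions play the role of queries.

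Our algorithm builds on the Poisson functional representation \cite{LE18}. Liu et al.~\cite{LCOL24} randomized the selection in this representation in order to compress a single private release; we perturb it with noise that persists over time. Subsampling was used for exact unlearning in \cite{UMRRA21}, and rarely changing samples were used for private online learning in \cite{AFKT23}. We borrow three further tools: the analysis of tree noise through the variation of the difference stream \cite{JKRSS23}, the reduction from ranks to interior points through chunks of noisy size \cite{BNSV15}, and the decomposition of a dynamic stream into sets that only shrink \cite{QY25}.

\section{The model and the problem}\label{sec:model}

We use the model of \cite{KKMNS26}, over a finite ordered domain $\X$. In each round $t\in[T]$, an input sequence $S$ supplies a multiset of updates. An addition of $x$ creates a copy of the \emph{stamped point} $(t,x)$. A deletion names a stamped point and removes one copy of it, if there is one. Within a round, additions come first. We write $\Data_t(S)$ for the multiset of stamped points at the end of round $t$, and $[\A(S)]_t^{t'}$ for the answers of an online algorithm $\A$ in rounds $t,\dots,t'$.

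We write $U\approx_{(\eps,\delta)}U'$ if $\Pr[U\in O]\le e^\eps\Pr[U'\in O]+\delta$ for all events $O$, and vice versa. If moreover $|U|,|U'|\le\Lambda$, then integrating the tails of the positive and negative parts gives
\begin{equation}\label{eq:mean}
|\Ex U-\Ex U'|\;\le\;(e^\eps-1)\,\Ex|U'|+2\delta\Lambda .
\end{equation}

\begin{definition}[\cite{KKMNS26}]
Two sequences are \emph{neighboring} if one is the other with one extra update. Algorithm $\A$ is \emph{$(\eps,\delta)$-private} if $[\A(S)]_1^T\approx_{(\eps,\delta)}[\A(S')]_1^T$ for all neighboring $S,S'$. It is \emph{$(\alpha,\gamma)$-approximately retroactive} if $[\A(S)]_t^T\approx_{(\alpha,\gamma)}[\A(S')]_t^T$ whenever $S$ and $S'$ have the same data in all rounds from $t$ on. It is \emph{retroactive} if this holds with $\alpha=\gamma=0$.
\end{definition}

An extra update affects the multiplicity of just one stamped point, by at most one, and once that difference disappears it does not return. Hence neighboring sequences can be named $S^-,S^+$ so that $S^+$ has one extra copy of a fixed stamped point during an interval $W$ of rounds, and the data are otherwise equal.

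\paragraph{Ranks and medians.}
For a multiset $D$, let $\rk_D(y)$ be the number of its points with value at most $y$. An answer to the \emph{CDF problem} is a function $\hat r:\X\to\mathbb R$, and its error is $\max_y|\hat r(y)-\rk_D(y)|$. An answer $y\in\X$ to the \emph{median problem} has error at most $E$ if at most $|D|/2+E$ points lie strictly on each side of $y$. A CDF with error $E$ yields a median with error $3E/2$: take the first $y$ with $\hat r(y)\ge\hat r(\max\X)/2$, or $\max\X$ if there is none.

\begin{definition}
An algorithm is \emph{$E$-accurate at capacity $n$} if for every $S$ and every $t$ with $|\Data_t(S)|\le n$, its answer in round $t$ has error at most $E$ with probability at least $2/3$.
\end{definition}

\paragraph{Tree noise.}
Let $m=\lfloor\log_2T\rfloor+1$, and let $\I(t)$ be the partition of $[1,t]$ into at most $m$ dyadic intervals given by the binary expansion of $t$. \emph{Tree noise of scale $\sigma$} is the process $\eta(t)=\sum_{v\in\I(t)}\xi_v$, where the $\xi_v\sim\mathcal N(0,\sigma^2I)$ are independent. We use the following standard bound \cite{DR14}: for $\eps\in(0,1)$, a shift of the vector $(\xi_v)_v$ is $(\eps,\delta)$-indistinguishable from no shift if its squared norm is less than $\sigma^2\eps^2/(2\ln(1.25/\delta))$.

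\begin{lemma}\label{lem:shift}
Let $w$ be vector valued, with $w(0)=0$, $\max_t\|w(t)\|\le a$, and $\sum_{t=1}^T\|w(t)-w(t-1)\|\le V$. Then $w(t)=\sum_{v\in\I(t)}\phi_v$ for all $t$, for vectors $\phi_v$ with $\sum_v\|\phi_v\|^2\le2maV$.
\end{lemma}

\begin{proof}
For a dyadic $v=[t_1,t_2]\subseteq[T]$ set $\phi_v=w(t_2)-w(t_1-1)$. The sums telescope, every $\phi_v$ has norm at most $2a$, and on each of the $m$ levels the norms sum to at most $V$.
\end{proof}

\section{A compiler based on correlated sampling}\label{sec:sampler}

Let $M$ be a one shot mechanism with a finite range $\Z$. Suppose that each outcome $z\in\Z$ specifies a linear statistic $F^z(D)=\sum_{x\in D}F^z_x\in\mathbb R^d$, with $\|F^z_x\|_2\le1$. A \emph{$p$-sample} of $D$ keeps each point independently with probability $p$. Let $P_D$ be the distribution of $M$ on a $p$-sample of $D$. In every round we want to release an outcome $z\sim P_D$ for the current data $D$, together with an estimate of $F^z(D)$.

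\paragraph{Intuition.}
One point changes $\ln P_D(z)$ by $O(p)$. Since $P_D(z)$ is multilinear in the sampling probabilities, updating a second point changes \emph{this change} by only $O(p^2)$. Over $K$ updates, the influence of a point on $\ln P_D(z)$ therefore has height $O(p)$ and variation $O(Kp^2)$. By Lemma~\ref{lem:shift}, tree noise hides it when $Kp^3$ is small. It remains to turn noisy log probabilities into an exact sample while consulting only a few of them at a time.

\paragraph{The construction.}
Before seeing any data, draw a Poisson process of \emph{tickets} $(z_i,u_i)\in\Z\times(0,\infty)$, with rate one on each ray $\{z\}\times(0,\infty)$. Give each ticket an independent tree noise $(\eta_i(t),\eta'_i(t))\in\mathbb R\times\mathbb R^d$ of scale $\sigma$. The \emph{key} of ticket $i$ on data $D$ is
\[
g_i(D)=\ln\big(u_i/P_D(z_i)\big)\in(-\infty,\infty].
\]
A ticket is \emph{eligible} if its key exceeds the smallest key by at most $1$. In round $t$, on data $D$, select the eligible ticket $i$ that minimizes $g_i(D)+\eta_i(t)$, and return
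\[
\Samp_t(D)=\big(z_i,\;F^{z_i}(D)+\eta'_i(t)/p\big).
\]

\begin{theorem}\label{thm:sampler}
There is a constant $c>0$ for which the following holds. Let $\eps,\delta\in(0,1)$, let $K\ge1$, and set $\lambda=\ln(100KT/\delta)$ and $\sigma=1/(100\lambda)$. Suppose that $M$ is $(3,\delta_M)$-differentially private under adding or removing a point, and that
\begin{equation}\label{eq:rate}
Kp^3+p^2\le c\,\eps^2/\lambda^5,\qquad \delta_M\le c\,\delta/(K\lambda).
\end{equation}
\begin{enumerate}
\item For all $t$ and $D$, the pair $\Samp_t(D)$ is distributed as $(z,F^z(D)+\eta'(t)/p)$, where $z\sim P_D$ and $\eta'$ is an independent tree noise of scale $\sigma$.
\item Let $D_1,\dots,D_T$ be multisets with $\sum_{t=2}^T|D_t\triangle D_{t-1}|\le K$. Let $D'_t=D_t+x$ for $t$ in an interval $W$, and $D'_t=D_t$ otherwise. Then $(\Samp_t(D_t))_t\approx_{(\eps,\delta)}(\Samp_t(D'_t))_t$.
\end{enumerate}
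\end{theorem}

\begin{proof}[Proof of part 1]
The numbers $u_i/P_D(z_i)$ with label $z_i=z$ form a Poisson process of rate $P_D(z)$. All of them together thus form a process of rate one, whose labels are i.i.d.\ from $P_D$ and independent of the positions. In particular, the set of eligible tickets is almost surely finite and nonempty. The selection depends only on the positions and on the $\eta_i$, so it is independent of the labels and of the $\eta'_i$.
\end{proof}

\begin{proof}[Proof of part 2]
All constants in $O(\cdot)$ are absolute and do not depend on $c$. Walk through $D_1,\dots,D_T$ in at most $K$ steps, each adding or removing one point. (If the data never change, append one arbitrary step.) With a step between $C$ and $C+y$ associate the \emph{square} whose corners are $C$, $C+x$, $C+y$, and $C+x+y$.

\emph{One square.} For $a,b\in\{0,1\}$, let $Q_{ab}$ be the distribution of $M$ on a $p$-sample of $C$ together with $a$ copies of $x$ and $b$ copies of $y$. Any two of these, $Q$ and $Q'$, are $(6,22\delta_M)$-indistinguishable. So the set $O=\{z:Q(z)>2e^6Q'(z)\}$ satisfies $Q(O)\le Q(O)/2+22\delta_M$, that is, $Q(O)\le44\delta_M$. Call $z$ \emph{regular} for the square if $\max_{ab}Q_{ab}(z)\le2e^6\min_{ab}Q_{ab}(z)$. Summing over the ordered pairs $Q,Q'$,
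\begin{equation}\label{eq:irregular}
\sum_{z\text{ not regular}}\ \max_{ab}Q_{ab}(z)=O(\delta_M).
\end{equation}

Let $f$ be the bilinear function on $[0,1]^2$ with $f(a,b)=Q_{ab}(z)$. The probabilities of $z$ at the four corners of the square are the values of $f$ on $\{0,p\}^2$. If $z$ is regular and $f\ne0$, then $\partial_1f$, $\partial_2f$, and $\partial_1\partial_2f$ are all $O(\min f)$ in absolute value. Hence the same three derivatives of $\ln f$ are $O(1)$. Write $\Delta_i(D)=g_i(D+x)-g_i(D)$. For a ticket $i$ with such a label, we conclude that
\begin{equation}\label{eq:smooth}
\text{its four keys differ by }O(p),\qquad |\Delta_i(C+y)-\Delta_i(C)|=O(p^2).
\end{equation}

\emph{Fixing the tickets.} Let $\theta=\ln\lambda$. Call a ticket \emph{active} in a square if its key is at most $\theta+3$ at some corner. With probability at least $1-\delta/4$, every square has the following properties.
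\begin{itemize}
\item[(a)] At each corner, the smallest key is at most $\theta$. This fails with probability $e^{-\lambda}$ per corner.
\item[(b)] At most $500\lambda$ tickets are active. Their number is Poisson with mean at most $4e^3\lambda$, so this fails with probability at most $e^{-\lambda}$.
\item[(c)] All active tickets have regular labels. By \eqref{eq:irregular}, the expected number of exceptions is $O(\lambda\delta_M)$.
\end{itemize}
Use the same tickets in both executions, and fix them so that (a)--(c) hold.

Let $J_t=\{i:g_i(D_t)\le\theta+2\}$. By (a), (c), and \eqref{eq:smooth}, the set $J_t$ contains every ticket that is eligible in round $t$ of either execution. Each $\eta_i(t)$ has variance at most $m\sigma^2\le2/(10^4\lambda)$. So by (b) and a union bound, with probability at least $1-\delta/8$ we have $|\eta_i(t)|\le1/4$ for all $t$ and all $i\in J_t$. In that case an ineligible ticket of $J_t$ cannot beat the ticket with the smallest key, and the selected ticket minimizes the noisy key over all of $J_t$. The first transcript is then a fixed function of
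\[
Y=\big(g_i(D_t)+\eta_i(t),\;\;pF^{z_i}(D_t)+\eta'_i(t)\big)_{t\in[T],\,i\in J_t}.
\]
The second transcript is the same function of $Y'$, which is defined with $D'_t$ in place of $D_t$ and with the same sets $J_t$.

\emph{Shifting the noise.} Let $\chi_i(D)$ be $\theta+3-g_i(D)$ clipped to $[0,1]$, and define
\[
\omega_i(D)=\chi_i(D)\cdot\big(\Delta_i(D),\,pF^{z_i}_x\big),\qquad w_i(t)=\mathbf 1[t\in W]\cdot\omega_i(D_t),
\]
where $\omega_i(D)=0$ if $\chi_i(D)=0$. Since $\chi_i(D_t)=1$ for $i\in J_t$, adding $w_i$ to the tree noise of every ticket $i$ turns $Y$ into $Y'$.

Consider one step of the walk. If $i$ is not active in its square, then $\omega_i$ vanishes at both ends of the step. If $i$ is active, then by \eqref{eq:smooth} the factor $\chi_i$ changes by $O(p)$, while the other factor has norm $O(p)$ and changes by $O(p^2)$. So $\omega_i$ has norm $O(p)$ and changes by $O(p^2)$. Using (b), and accounting for the two endpoints of $W$, the variations of all the $w_i$ sum to $O(\lambda(Kp^2+p))$.

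By Lemma~\ref{lem:shift}, the underlying Gaussians are shifted by a vector of squared norm $O(\lambda^2(Kp^3+p^2))=O(c\,\eps^2/\lambda^3)$. For small enough $c$ this gives $Y\approx_{(\eps,\delta/4)}Y'$. The additive terms total at most $\delta/4+\delta/4+(1+e^\eps)\delta/8\le\delta$.
\end{proof}

\section{Exactly retroactive ranks and medians}\label{sec:upper}

We apply the compiler to a mechanism that selects thresholds. We rely on the interior point algorithm of \cite{CLNSS23}. For every $\delta_1\in(0,1/2)$, it is $(1,\delta_1)$-differentially private under replacing a point, it takes $s=\widetilde O(\log^*|\X|)\cdot\polylog(1/\delta_1)$ points, and with probability at least $1/2$ it returns a value between their minimum and their maximum (inclusive). The next lemma is a variant of a reduction from \cite{BNSV15}.

\begin{lemma}[Pivots]\label{lem:pivots}
For all $n\ge 2$ and $\delta_M\in(0,1)$, there is a mechanism $M$ that is $(3,\delta_M)$-differentially private under adding or removing a point and outputs $n$ \emph{pivots} in $\X$, with the following guarantee. If $M$ is run on a $p$-sample of $D$, where $|D|\le n$, then with probability at least $1-2\beta$ every interval of $\X$ without a pivot contains at most $p^{-1}\cdot\widetilde O(\log^*|\X|)\cdot\polylog(n/(\beta\delta_M))$ points of $D$.
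\end{lemma}

\begin{proof}
Let $s$ be as above for $\delta_1=\delta_M/2$, and let $b=\lceil\ln(4n/\delta_M)\rceil$. The mechanism sorts its input and appends infinitely many copies of $\max\X$. It draws independent $G_1,\dots,G_n\in\{0,\dots,2b\}$ with $\Pr[G_j=g]\propto e^{-|g-b|}$, and cuts off $n$ consecutive chunks of sizes $s+G_1,\dots,s+G_n$. The $j$th pivot is the output of the interior point algorithm on the first $s$ points of chunk $j$, presented in random order.

\emph{Privacy.} The lists of two neighboring inputs differ by an element inserted at some position $a$. Except with probability $2ne^{-b}\le\delta_M/2$, no $G_j$ equals $0$ or $2b$. Map such a vector $G$ for one list to a vector for the other list as follows. If position $a$ lies beyond the last chunk, keep $G$. Otherwise, change the size of the chunk containing position $a$ by one, upwards if the other list has the extra element and downwards if it does not.

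The inputs to the interior point algorithm are then the same, up to one replacement in one chunk. The map changes the probability of $G$ by a factor of at most $e$. It is also at most two to one: in the image, the modified chunk either contains position $a$ or ends at position $a-1$, and an unmodified vector has no chunk containing position $a$. So in both directions we get a factor of $2e^2\le e^3$ and an additive term of $\delta_M$.

\emph{Utility.} Let $h=\lceil\log_2(n/\beta)\rceil$ and $s'=(h+2)(s+2b)$. With probability at least $1-\beta$, the interior point algorithm succeeds on at least one of every $h$ consecutive chunks. The chunks cover the sample, so an interval with $s'$ sampled points contains $h$ consecutive whole chunks, and hence a pivot. By a Chernoff bound, except with probability $ne^{-s'}\le\beta$, every $\lceil8s'/p\rceil$ consecutive points of $D$ include $s'$ sampled points.
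\end{proof}

A tuple $z$ of pivots divides $\X$ into at most $2n+1$ \emph{cells}, namely the pivots and the maximal intervals without a pivot. Let $m'=\lceil\log_2(2n+1)\rceil+1$. Let $F^z(D)$ list the number of points in every dyadic range of cells, divided by $\sqrt{m'}$, so that $\|F^z_x\|_2\le1$. Given an estimate of $F^z(D)$, we estimate $\rk_D(y)$ by the estimated number of points in the cells whose elements are all at most $y$. This is a sum of at most $m'$ entries, multiplied by $\sqrt{m'}$.

\paragraph{The construction.}
A stream may have many more than $n$ updates, so we split the data by stamp. For a dyadic interval $v$, let $D^v_t$ be the multiset of values in $\Data_t(S)$ whose stamp lies in $v$. The sets $D^v_t$ with $v\in\I(t)$ partition the data, and once $v$ has ended, $D_t^v$ can only shrink.

Let $\tilde n_t$ be $|\Data_t(S)|$ plus the Laplace tree noise of \cite[Theorem 3.2]{KKMNS26}, calibrated to be $(\eps/2,0)$-private. Let $\Gamma=\polylog(T/(\beta\delta))/\eps$ bound this noise in all rounds, except with probability $\min\{\beta/2,\delta/8\}$. Set $K=\lceil n+2\Gamma\rceil$. For every $v$, draw an independent sampler $\Samp^v$ for the mechanism of Lemma~\ref{lem:pivots}. It uses this $K$, privacy parameters $(\frac{\eps}{2m},\frac{\delta}{2m})$, and the largest $p$ and $\delta_M$ allowed by \eqref{eq:rate}.

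In round $t$, the algorithm releases $\bot$ if $\tilde n_t>n+\Gamma$. Otherwise it releases the sum, over $v\in\I(t)$, of the rank estimates obtained from $\Samp^v_t(D^v_t)$.

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $1/n\le\eps\le1$, and $\beta,\delta\in(0,1/2)$. The algorithm above is retroactive and $(\eps,\delta)$-private on all input sequences. For every $S$, with probability at least $1-\beta$, in all rounds with $|\Data_t(S)|\le n$ it releases a CDF with error at most
\[
(n/\eps^2)^{1/3}\cdot\widetilde O(\log^*|\X|)\cdot\polylog\big(nT/(\beta\delta)\big).
\]
\end{theorem}

\begin{proof}
\emph{Retroactivity.} The answer in round $t$ is a function of $t$, of $\Data_t(S)$, and of randomness drawn in advance. With the same randomness, two sequences get the same answer in every round in which their data agree.

\emph{Privacy.} Fix neighboring $S^-,S^+$, and let $R$ be the set of rounds with $|\Data_t(S^-)|\le K$. If the noise of the count is bounded by $\Gamma$, then both executions release $\bot$ outside $R$. So except with probability $\delta/8$, both transcripts are the same function of the noisy counts and of the values $\Samp^v_t(D^v_t)$ with $t\in R$ and $v\in\I(t)$.

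Only the at most $m$ intervals $v$ that contain the stamp of the extra point are affected by it. Fix one of them. Over the rounds $t\in R$ with $v\in\I(t)$, the sets $D^v_t$ of $S^-$ are decreasing and have size at most $K$. Extend this sequence of sets to all rounds by repeating its terms. It then changes by at most $K$ points in total, so Theorem~\ref{thm:sampler} applies. Composing these independent samplers with the count gives $(\eps,\delta/2)$, and the exceptional event adds $(1+e^\eps)\delta/8\le\delta/2$.

\emph{Utility.} With probability at least $1-\beta/2$, no round with at most $n$ points is answered by $\bot$. These rounds make at most $mT$ calls to samplers. By part 1 of Theorem~\ref{thm:sampler}, the pivots of each call are distributed as in Lemma~\ref{lem:pivots}. A rank estimate from this call misses the points of at most one interval without a pivot. It also carries one of at most $2n+1$ Gaussian errors, each of standard deviation at most $m'\sqrt m\,\sigma/p$. The claim follows from a union bound, since $1/p$ is $(K/\eps^2)^{1/3}+1/\eps$ up to logarithmic factors, and $1/\eps\le(n/\eps^2)^{1/3}$.
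\end{proof}

\begin{remark}[Running time]
The sampler needs the probabilities $P_D(z)$ for all $z$. Theorem~\ref{thm:upper} is a statement about achievable error, and we do not claim an efficient implementation.
\end{remark}

\section{On the price of retroactivity for ranks}\label{sec:lower}

We now show that the cube root is necessary.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ for which the following holds. Let $T\ge2n$, $|\X|\ge4$, and $1/n\le\eps\le1$. Let $\A$ be an $(\eps,1/n)$-private algorithm for the median or the CDF that is $E$-accurate at capacity $n$.
\begin{enumerate}
\item If $\A$ is retroactive, then $E+1\ge c\cdot\min\{(n/\eps^2)^{1/3},\ \sqrt{\log|\X|}/\eps\}$.
\item If $\A$ is $(1,1/n)$-approximately retroactive, then $E+1\ge c\cdot\min\{n^{\kappa},\ \sqrt{\log|\X|}\}$, where $\kappa=1/5$ for the CDF and $\kappa=1/7$ for the median.
\end{enumerate}
The hard sequences have at most one update per round, and all their additions precede all their deletions.
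\end{theorem}

\paragraph{Intuition.}
Hide a random target $x\in\{\pm1\}^L$ in the data. For each $j$, add a group of $k-1\approx2E$ points that share the first $j-1$ bits of $x$, and delete the groups in the order $L,L-1,\dots,1$. When group $j$ is the deepest one left, the data do not single out $x$ among its members. An accurate answer must respond to the $j$th bits of these $k$ points, so it has correlation about $1/k$ with $x_j$. These correlations sum to $L/k$. If the target is absent, the same sum is a martingale in reversed time, of size about $\sqrt L$. Privacy forces $L/k\lesssim\eps\sqrt L$, and we can afford $L\approx n/k$. For approximate retroactivity we run many copies of this experiment side by side.

\subsection{Decoupling the answers from the past}

We use retroactivity only through the following lemma.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $\A$ be $(\alpha,\gamma)$-approximately retroactive, with $\alpha\le1$. Let an input sequence $S$, a \emph{view} $V$, and a vector $\zeta\in[-1,1]^N$ be jointly distributed with finite support, independently of the coins of $\A$. Suppose that $V$ determines an interval of rounds and the data of $S$ in all of these rounds. Suppose also that given $V$, the coordinates of $\zeta$ are independent and have mean zero. If $w\in[-\Lambda,\Lambda]^N$ is a function of $V$ and of the answers of $\A(S)$ in that interval, then
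\[
|\Ex\langle\zeta,w\rangle|\;\le\;5\alpha\,\Ex\|w\|_2+4\gamma N\Lambda .
\]
\end{lemma}

\begin{proof}
If two fixed sequences $S,S'$ have the same data in rounds $t,\dots,t'$, then $[\A(S)]_t^{t'}\approx_{(\alpha,\gamma)}[\A(S')]_t^{t'}$. Indeed, as in \cite[Lemma 6.2]{KKMNS26}, replace the updates of $S'$ after round $t'$ by those of $S$. This does not affect the answers up to round $t'$, and it makes the data agree from round $t$ on.

For every value of $V$ fix one sequence consistent with it, and define $w'$ like $w$, using the answers on that sequence. Given $V$, the vector $w'$ is independent of $\zeta$. Hence $\Ex\langle\zeta,w'\rangle=0$ and $\Ex|\langle\zeta,w'\rangle|\le\Ex\|w'\|_2$. For every fixed $(S,V,\zeta)$ we have $w\approx_{(\alpha,\gamma)}w'$. Applying \eqref{eq:mean} and averaging gives
\[
|\Ex\langle\zeta,w\rangle|\le(e^\alpha-1)\,\Ex\|w'\|_2+2\gamma N\Lambda .
\]
Finally, $\Ex\|w'\|_2\le e^\alpha\Ex\|w\|_2+\gamma N\Lambda$ and $e^\alpha(e^\alpha-1)\le5\alpha$.
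\end{proof}

\subsection{The hard sequences}\label{subsec:hard}

Let $k=\lfloor2E\rfloor+1$. The construction has $N$ \emph{lanes}, $L$ \emph{levels}, and a padding budget $H$. For the CDF, $H=0$. For the median, $H=20Lk$ if $N=1$, and $H=6NL^2k$ otherwise. We assume that
\begin{equation}\label{eq:fit}
NLk+H\le n\qquad\text{and}\qquad N2^L+2\le|\X|.
\end{equation}
Embed $[N]\times\{\pm1\}^L$, ordered lexicographically, strictly between $\min\X$ and $\max\X$.

\paragraph{The points.}
Draw uniform $x_1,\dots,x_N\in\{\pm1\}^L$ and a uniform subset $B\subseteq[N]$ of \emph{present} lanes. The \emph{special point} of lane $i$ is $(i,x_i)$ if $i\in B$, and $(i,-1,\dots,-1)$ otherwise.

For each level $j$ and lane $i$, the \emph{cut} $q_{j,i}$ is the largest point with prefix $(i,x_{i,<j},-1)$. A point is \emph{above} the cut if it is larger than $q_{j,i}$, and \emph{below} it otherwise. The \emph{group} $G_{j,i}$ has $k-1$ points. To generate it, draw $r$ uniformly from $\{0,\dots,k-1\}$. Then draw, independently, $r$ uniform points with prefix $(i,x_{i,<j},+1)$ and $k-1-r$ uniform points with prefix $(i,x_{i,<j},-1)$. The \emph{crowd} $C_{j,i}$ consists of $G_{j,i}$ and the special point of lane $i$.

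\paragraph{The tests.}
We build a list of points, which will be deleted in reverse order. For $j=1,\dots,L$, append all the groups of level $j$, and then prepare the \emph{tests} $(j,1),\dots,(j,N)$ in turn. The data of a test are the special points together with the list as it stands after the preparation. The \emph{rest} of test $(j,i)$ is its data without the crowd $C_{j,i}$.

For the CDF, no preparation is needed. For the median, we prepare test $(j,i)$ by appending the fewest copies of $\min\X$ or $\max\X$ that leave equally many points of the rest above and below $q_{j,i}$. If this would bring the total padding above $H$, we stop padding for good, and call this test and all later ones \emph{spoiled}.

Every lane other than $i$ lies entirely on one side of $q_{j,i}$. Hence the following are determined by the prefixes $(x_{i,<j})_i$ and the groups of levels below $j$: the cuts of level $j$, the padding through level $j$, which of these tests are spoiled, and the number of points of each rest on each side of its cut.

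\begin{lemma}\label{lem:padding}
With probability at least $9/10$, no test is spoiled.
\end{lemma}

\begin{proof}
Define the imbalance of a test as the number of non-padding points of its rest above the cut, minus the number below. Without a budget, the padding added for a test is the absolute change in imbalance from the previous test, starting from zero. A lane has at most $Lk$ points. So the change is at most $4Lk$ within a level, and at most $2NLk$ at the first test of a level. The total is at most $6NL^2k$, which settles the case $N>1$.

For $N=1$, the first imbalance is zero. In passing from level $j-1$ to level $j$, the group of level $j-1$ joins the rest, and an older point changes sides only if it has prefix $(1,x_{1,<j})$. A point of level $j'\le j-2$ has this prefix with probability $2^{-(j-j')}$. The expected change is thus at most $k+2\cdot k/2=2k$, and Markov's inequality applies to the total.
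\end{proof}

\paragraph{The sequence.}
Add the special points and all the group points in the first rounds, one per round, in a uniformly random order. Then add the padding points in the order in which they were appended. By \eqref{eq:fit}, this is over by round $n$. Delete the $a$th point of the list in round $2n-a+1$, and leave all other rounds empty. If the list has length $a$ at test $(j,i)$, then the data of this test are exactly the data in round $t_{j,i}=2n-a$. Later tests therefore take place in earlier (or equal) rounds.

\paragraph{The scores.}
From the answer in round $t_{j,i}$ we extract a sign $s_{j,i}\in\{\pm1\}$. For the median, $s_{j,i}=+1$ if and only if the answer is above the cut. For the CDF, $s_{j,i}=+1$ if and only if $\hat r(q_{j,i})<\nu+k/2$, where $\nu$ is the number of points of the rest below the cut. Since $E<k/2$, we have the following property.
\begin{itemize}
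\item[($\star$)] If the test is not spoiled, the answer has error at most $E$, and the whole crowd is above (respectively, below) the cut, then $s_{j,i}=+1$ (respectively, $-1$).
\end{itemize}
The \emph{score} of lane $i$ is $Z_i=\sum_{j=1}^Lx_{i,j}\,s_{j,i}$.

\subsection{The analysis}

\begin{lemma}\label{lem:main}
Let $\A$ be $(\eps,\delta)$-private, $(\alpha,\gamma)$-approximately retroactive, and $E$-accurate at capacity $n$, where $\eps,\alpha\le1$ and $\gamma\le1/(16L)$. If \eqref{eq:fit} holds and $T\ge2n$, then
\begin{equation}\label{eq:main}
\frac1{10k}\;\le\;\frac{7\eps}{\sqrt L}+\frac{80\alpha}{\sqrt N}+8\gamma+4\delta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Present lanes have large scores.} Fix a level $j$. Let the view $V$ consist of $B$, the prefixes $(x_{i,<j})_i$, the stamped groups of levels below $j$, and each crowd $C_{j,i}$ as an unordered set of stamped points. It does not say which member of a crowd is special. The view determines the rounds $t_{j,N}\le\dots\le t_{j,1}$. It also determines the data throughout $[t_{j,N},t_{j,1}]$, because these datasets differ only in their padding.

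Let $i\in B$, and let $R$ be the number of points of $C_{j,i}$ above the cut, so that $R=r+\mathbf 1[x_{i,j}=1]$. The bits of $x_i$ after the $j$th are uniform, as are those of the group points, and the stamps are assigned at random. Hence the distribution of the stamped crowd depends on $(r,x_{i,j})$ only through $R$. Each value $0<R<k$ arises from two equally likely pairs $(r,x_{i,j})$, one with each sign. It follows that
\[
\mu_i:=\Ex[x_{i,j}\mid V]=\mathbf 1[R=k]-\mathbf 1[R=0].
\]
Given $V$, the bits $x_{i,j}$ of different lanes are independent. Indeed, the lanes are generated independently, and given the set of stamps of each crowd, the assignments of stamps within the crowds are independent.

The event $R\in\{0,k\}$ has probability $1/k$ and is independent of whether the test is spoiled. Given this event, ($\star$) and Lemma~\ref{lem:padding} show that $s_{j,i}=\mu_i$ with probability at least $\frac9{10}\cdot\frac23=\frac35$. So $\Ex[\mu_is_{j,i}\mid i\in B]\ge1/(5k)$. Apply Lemma~\ref{lem:decouple} with $w_i=s_{j,i}$, and with $\zeta_i=x_{i,j}-\mu_i\in\{-1,0,1\}$ for $i\in B$ and $\zeta_i=0$ otherwise. Summing over the levels,
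\begin{equation}\label{eq:present}
\Ex\sum_{i\in B}Z_i\;\ge\;L\Big(\frac N{10k}-5\alpha\sqrt N-4\gamma N\Big).
\end{equation}

\emph{Absent lanes have small scores.} Fix a level $j$ again. Now let $V$ consist of $B$, the prefixes $(x_{i,<j})_i$, the stamped special points, and the stamped list through level $j$. This view determines $t_{j,N}$ and the data in \emph{all} rounds from $t_{j,N}$ on. All the signs of levels $1,\dots,j$ are functions of $V$ and of the answers in these rounds. Given $V$, the bits $x_{i,j}$ with $i\notin B$ are independent and uniform. Let $\zeta_i=x_{i,j}\mathbf 1[i\notin B]$. Applying Lemma~\ref{lem:decouple} with $w_i=s_{j,i}$ and summing over the levels,
\begin{equation}\label{eq:absent}
\Ex\sum_{i\notin B}Z_i\;\le\;L\big(5\alpha\sqrt N+4\gamma N\big).
\end{equation}

Next, let $Z_i^{j}$ be the sum of the first $j$ terms of $Z_i$. Put $U_j=\Ex\sum_{i\notin B}(Z_i^j)^2$ and $U=\max_jU_j$. Use the same $V$ and $\zeta$ with $w_i=s_{j,i}Z_i^{j-1}\mathbf 1[i\notin B]$ and $\Lambda=L$. Since $\Ex\|w\|_2\le\sqrt U$,
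\[
U_j-U_{j-1}=\frac N2+2\,\Ex\langle\zeta,w\rangle\le\frac N2+10\alpha\sqrt U+8\gamma NL\le N+10\alpha\sqrt U .
\]
Thus $U\le NL+10\alpha L\sqrt U$, and so $\sqrt U\le\sqrt{NL}+10\alpha L$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:spread}
\Ex\sum_{i\notin B}|Z_i|\;\le\;N\sqrt L+10\alpha L\sqrt N .
\end{equation}

\emph{Privacy.} Fix all the randomness of the construction, except for whether $i\in B$. The two resulting sequences differ only in the value of one added point, which is never deleted. Their transcripts are therefore $(2\eps,4\delta)$-indistinguishable. In both of them, $Z_i$ is the same function of the transcript, and $|Z_i|\le L$. Apply \eqref{eq:mean} with $e^{2\eps}-1\le7\eps$, average, and sum over $i$. As $\Pr[i\in B]=1/2$,
\[
\Ex\sum_{i\in B}Z_i\;\le\;\Ex\sum_{i\notin B}Z_i+7\eps\,\Ex\sum_{i\notin B}|Z_i|+4\delta NL .
\]
Substituting \eqref{eq:present}, \eqref{eq:absent}, and \eqref{eq:spread}, and dividing by $NL$, gives \eqref{eq:main}.
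\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the claimed bound fails for a sufficiently small $c$, and recall that $k\le2(E+1)$.

For part 1, take $\alpha=\gamma=0$, $N=1$, and $L=\lceil(200\eps k)^2\rceil$. Then $NLk+H=O(k+\eps^2k^3)=O(cn)$, where we used $\eps\ge1/n$. Moreover, either $L=1$ or $L=O(c^2\log|\X|)$.

For part 2, we may assume that $\eps=1$. Take $\alpha=1$, $\gamma=1/n$, $N=(2000k)^2$, and $L=(200k)^2$. Then $NLk+H$ is $O(k^5)$ for the CDF and $O(k^7)$ for the median, which is $O(cn)$ in both cases. Moreover, $\log(N2^L+2)=O(k^2)=O(c^2\log|\X|)$.

In both parts, \eqref{eq:fit} holds and $n\ge1000Lk$. In particular $\gamma,\delta\le1/(1000Lk)$, and Lemma~\ref{lem:main} applies. The right hand side of \eqref{eq:main} is at most $(0.035+0.04+0.012)/k<1/(10k)$, a contradiction.
\end{proof}

\begin{remark}[What is tight]
Theorem~\ref{thm:upper} and part 1 of Theorem~\ref{thm:lower} match whenever $\log|\X|\ge(\eps n)^{2/3}$, up to logarithmic factors and a factor of $\widetilde O(\log^*|\X|)$. On smaller domains, data independent noise gives error $\polylog(|\X|,T)/\eps$ \cite[Theorem 3.2]{KKMNS26}. There our bound shows that a polynomial dependence on $\log|\X|$ is necessary, but it does not determine the exponent. We also do not know whether the exponents in part 2 are optimal.
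\end{remark}

\appendix

\section{Medians with retroactive insertions}\label{app:insertions}

In the extended model of \cite[Appendix A]{KKMNS26}, an addition in round $t$ may carry any stamp $t'\le t$. The definitions of privacy and retroactivity are unchanged. The algorithm of Section~\ref{sec:upper} used the fact that the points with old stamps can only disappear, and this no longer holds. Error $n/2$ is trivial: output any fixed point as the median, or the constant $n/2$ as the CDF. We show that it is also optimal.

\begin{theorem}\label{thm:insertions}
Let $0<\eps\le1$, $\delta\le1/(100n)$, and $L=\lceil(200\eps n)^2\rceil$, and suppose that $T\ge L$ and $|\X|\ge2^L$. In the model with retroactive insertions, no $(\eps,\delta)$-private retroactive algorithm for the median or the CDF is $E$-accurate at capacity $n$ with $E<n/2$.
\end{theorem}

\begin{proof}
Generate the points of Section~\ref{subsec:hard} with $N=1$, $k=n$, and no padding, and give all of them the stamp $1$. Add the special point in round $1$. In each round $j\le L$, add the group $G_{j,1}$ and delete the previous group, if any. The data in round $j$ are exactly the crowd $C_{j,1}$, and test $(j,1)$ takes place in this round. Its rest is empty, so ($\star$) holds and no test is spoiled.

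The proof of Lemma~\ref{lem:decouple} applies to the extended model without change. We follow the proof of Lemma~\ref{lem:main} with $\alpha=\gamma=0$. The view used for present lanes contains the unordered crowd, so it determines the data in round $j$. This gives \eqref{eq:present}. The view used for absent lanes contains the special point and the groups of levels $1,\dots,j$, so it determines the data in rounds $1,\dots,j$. This gives \eqref{eq:absent} and \eqref{eq:spread}. The sequences with the lane present and absent still differ in the value of one addition, so the privacy step also applies. We obtain \eqref{eq:main}, which now reads
\[
\frac1{10n}\le\frac{7\eps}{\sqrt L}+4\delta\le\frac{0.075}n ,
\]
a contradiction.
\end{proof}

\end{document}
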